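# The Multistability Diagram of Large Binary Neural Networks with Independent Random Weights: Limit Laws and Caustics

Claude

*Autonomous unpublished manuscript*

## Abstract

The multistability diagram of a binary neural network records which firing-rate states are stationary for each combination of external stimuli. We study it as the number $N$ of neurons diverges, for multi-population networks with independent weights. The weights are identically distributed within each pair of populations, autapses included. They have mean $O(1/N)$ and variance of order $1/N$, and satisfy density and fourth-moment bounds.

Near almost every stimulus, the diagram magnified by $N$ converges to a conditionally Poisson mosaic of boxes. Its intensity is governed by one explicit log-Gaussian field $\mathcal W$. The number of states in the whole diagram, divided by the product of the population sizes, converges in law to the integral of $\mathcal W$, so it is not self-averaging.

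At bifurcations of the mean-field equation the boxes pile up into caustics. At a simple fold the degree of multistability is of order $N^{1/4}$, and we find its limit law. On compact sets of stimuli that avoid the boundary of the negative orthant, we bound the maximal degree above and below by mean-field volumes. It is $N^{o(1)}$, $N^{1/4+o(1)}$ or $N^{1/3+o(1)}$ when the worst singularity is absent, a fold or a cusp, respectively.

**Keywords:** stationary states, multistability diagram, binary neural network, quenched disorder, bifurcations, Cox process, log-Gaussian field, caustics

## 1 Introduction

Synaptic heterogeneity is commonly modeled by drawing the weights of a network at random and then freezing them. For binary neurons the response of such a network to constant stimuli has a simple geometry. Each firing-rate state is stationary on a box in the space of the stimuli, and the faces of the box are its bifurcation points. The arrangement of all these boxes is the *multistability diagram*. The number of boxes that cover a stimulus is its *degree of multistability* [1, 2].

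Fasoli and Panzeri [1] computed the distribution of the box of any one prescribed state. For large statistically-homogeneous networks they obtained Gumbel laws for its faces. They observed that a state with unequal firing rates inside a population is very unlikely to be stationary, and concluded that large networks can be reduced to their homogeneous states.

The diagram of an actual network, however, is formed by $2^N$ dependent boxes, almost all of them empty. The statistics of one box do not determine how many states occur or how they are arranged. Work on the number of fixed points of related asymmetric networks has mostly concerned moments at fixed parameter values [3–6].

In the present paper we study the diagram itself, for $d$ populations of sizes $N_1,\dots,N_d$, under assumptions (A1)–(A3) below. Two objects describe it. One is the map $\Theta$ that sends a vector $m\in(0,1)^d$ of population activities to the stimulus for which $m$ solves the mean-field equation. The other is a log-Gaussian field $\mathcal W(m)$, which does not depend on the mean weights or on the shape of the weight distributions. We prove the following.

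1. Near almost every stimulus, the diagram converges to a Poisson mosaic with random intensity, whose boxes have exponential sides of order $1/N$ (Theorem 1).
2. The whole diagram contains asymptotically $N_1\cdots N_d\int\mathcal W(m)\,dm$ states. In any bounded region, the volume occupied by each degree of multistability also has an explicit limit law (Theorem 2).
3. At a stimulus whose only critical preimage under $\Theta$ is a fold, the degree of multistability grows as $N^{1/4}$, with an explicit random profile across the fold (Theorem 3).
4. On compact sets of stimuli where $\max_\alpha I_\alpha\ne0$, the maximal degree is controlled, up to factors $N^{o(1)}$, by the singularities of $\Theta$ (Theorem 4).

On such compact sets, with high probability, every stationary state except the silent one is inhomogeneous in every population. The reduction to homogeneous states therefore does not describe the diagram.

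The main obstacle is that the limiting moments are of log-normal type, and do not determine a distribution. We overcome it by revealing the connectivity matrix row by row. Joint moments of networks that share part of their rows turn out to specify a martingale problem with a unique solution.

**Paper Outline:** In Sec. (2) we introduce the model (SubSec. (2.1)) and its mean-field quantities (SubSec. (2.2)). We then study the local fields (SubSec. (2.3)), the joint occurrence of several stationary states (SubSec. (2.4)) and the quenched fluctuations (SubSec. (2.5)). In Sec. (3) we state and prove the four theorems and apply them to a single population. In Sec. (4) we discuss previous work, limitations and open problems.

## 2 Materials and Methods

### 2.1 The Network Model

The neurons are divided into $d$ populations, with $N_\alpha/N\to\kappa_\alpha>0$. We write $\Pi=N_1\cdots N_d$. A state $\nu\in\{0,1\}^N$ evolves by

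$$\nu_i(t+1)=\mathbf 1\{h_i(\nu(t))+I_\alpha\ge0\},\qquad h_i(\nu)=\sum_jJ_{ij}\nu_j,\qquad i\in\alpha .\tag{1}$$

The firing thresholds are absorbed into the stimulus $I\in\mathbb R^d$. Asynchronous updates have the same stationary states. Throughout the paper we assume the following, for $i\in\alpha$ and $j\in\beta$, including $i=j$.

- **(A1)** $J_{ij}=T_{ij}W_{ij}$, where all the factors are independent. $T_{ij}$ is Bernoulli with a fixed parameter $P_{\alpha\beta}\in(0,1]$, and the law of $W_{ij}$ depends only on $\alpha,\beta,N$.
- **(A2)** $\mathbb EJ_{ij}=a_{\alpha\beta}/N_\beta$ and $\operatorname{Var}J_{ij}=b_{\alpha\beta}/N_\beta$, for fixed matrices $A=(a_{\alpha\beta})$ and $B=(b_{\alpha\beta})$ with all $b_{\alpha\beta}>0$.
- **(A3)** $\sqrt N\,W_{ij}$ has a density and a fourth moment, both bounded uniformly in $N$.

This is the large-size scaling of [1], and it includes the Laplace weights used there.

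Inequalities, products, square roots and minima of vectors are taken componentwise. The state $\nu$ is stationary exactly when $\Lambda(\nu)\le I<\Xi(\nu)$, where

$$\Lambda_\alpha(\nu)=\max_{i\in\alpha,\ \nu_i=1}(-h_i(\nu)),\qquad \Xi_\alpha(\nu)=\min_{i\in\alpha,\ \nu_i=0}(-h_i(\nu)),\tag{2}$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. We call $\mathcal M_N(I)$ the number of stationary states at $I$. The silent state $\nu=0$ is stationary if and only if $\max_\alpha I_\alpha<0$.

The *profile* of $\nu$ is the vector of the fractions of active neurons in the populations. Vectors that arise in this way are *lattice profiles*.

We write $\Phi,\phi$ for the standard normal distribution function and density, and $\Phi_2,\phi_2$ for their bivariate versions. The centered normal density with covariance $\Sigma$ is $\varphi_\Sigma$. The arrow $\Rightarrow$ denotes convergence in law, and "with high probability" means with probability tending to one. Constants $c,C>0$ do not depend on $N$.

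### 2.2 Mean-Field Stimulus Map and Overlaps

Let $\mathcal Q=(0,1)^d$. For $m\in\mathcal Q$ put $\sigma_\alpha(m)=\sqrt{(Bm)_\alpha}$, $z_\alpha(m)=\Phi^{-1}(m_\alpha)$ and

$$\Theta_\alpha(m)=\sigma_\alpha(m)z_\alpha(m)-(Am)_\alpha,\qquad \rho_\alpha(m)=\frac{\phi(z_\alpha(m))}{\sigma_\alpha(m)}.\tag{3}$$

The classical mean-field map [7] is $f_I(m)_\alpha=\Phi\big(((Am)_\alpha+I_\alpha)/\sigma_\alpha(m)\big)$. It fixes $m$ if and only if $I=\Theta(m)$.

Let $\Omega=\{I:\max_\alpha I_\alpha\neq0\}$. If $D\subset\Omega$ is compact, then so is $\Theta^{-1}(D)$. Indeed, $|\Theta|\to\infty$ at every boundary point of $\mathcal Q$ other than $0$, while $\max_\alpha\Theta_\alpha(m)\to0$ as $m\to0$.

A stimulus $I\in\Omega$ is *regular* if $D\Theta$ is invertible at every point of $\Theta^{-1}(I)$. That set is then finite. By Sard's theorem, almost every stimulus is regular.

For $m,m'\in\mathcal Q$, $s\in[0,1]$ and $0\le q\le\sqrt{mm'}$, define

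$$\Psi_\alpha(q)=s\,\Phi_2\big(z_\alpha(m),z_\alpha(m');\chi_\alpha(q)\big)+(1-s)m_\alpha m'_\alpha,\qquad \chi_\alpha(q)=\frac{(Bq)_\alpha}{\sigma_\alpha(m)\sigma_\alpha(m')}.\tag{4}$$

This map will describe the overlap of two states in networks that share a fraction $s$ of their rows.

**Lemma 1.** *The map $\Psi$ has exactly one fixed point $q_s(m,m')$ with $0\le q<m\wedge m'$. It is the limit of the iterates started at $mm'$, and it is smooth in $(s,m,m')$. The Jacobian $C_s=D\Psi(q_s)$ has spectral radius less than one. The only other fixed point in $[0,m\wedge m']$ is $q=m$, which occurs when $s=1$ and $m=m'$.*

*Proof.* We have $\partial_\chi\Phi_2=\phi_2>0$. Mehler's formula gives $\Phi_2(z,z';\chi)=\sum_{k\ge0}c_k(z)c_k(z')\chi^k$, where $c_k(z)$ are the Hermite coefficients of $\mathbf 1_{(-\infty,z]}$. By Cauchy–Schwarz, for $0\le\chi\le\sqrt{\chi_1\chi_2}$ and $\chi_1,\chi_2<1$,

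$$\Phi_2(z,z';\chi)^2\le\Phi_2(z,z;\chi_1)\,\Phi_2(z',z';\chi_2),\quad\text{and likewise for }\phi_2.\tag{5}$$

First let $m=m'$ and $s=1$, and call the map $\Psi^m$. It is increasing, it fixes $m$, and its component $\alpha$ is strictly convex in $\chi_\alpha$. Since $\phi_2(z,z;\chi)\to\infty$ as $\chi\to1$, we have $\Psi^m(\theta m)<\theta m$ for $\theta<1$ close to $1$. The iterates from $\theta m$ therefore decrease to a fixed point $x<m$.

Put $e=m-x$. Strict convexity on the segment from $x$ to $m$ gives

$$\Psi^m(x+te)<x+te\quad(0<t<1),\qquad D\Psi^m(x)\,e<e .$$

If $\tilde x<m$ is another fixed point, take the least $t\ge0$ with $\tilde x\le x+te$. The first inequality forces $t=0$. By symmetry $\tilde x=x$, so $x$ does not depend on $\theta$.

In the general case, let $x',e'$ be the corresponding vectors for $m'$. For $0\le w<m$ and $0\le w'<m'$, Eq. (5) and Cauchy–Schwarz show that

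$$q\le\sqrt{ww'}\quad\Longrightarrow\quad\Psi(q)\le\sqrt{\Psi^m(w)\Psi^{m'}(w')} .$$

Hence the box $[0,\sqrt{xx'}]$ is invariant. Iterating from $w=\theta m$, $w'=\theta m'$ shows that it contains every fixed point $q<\sqrt{mm'}$. It also contains $mm'$, because $x\ge m^2$ and $x'\ge m'^2$.

On this box, Eq. (5) bounds each entry of $D\Psi\ge0$ by the geometric mean of the corresponding entries of $D\Psi^m(x)$ and $D\Psi^{m'}(x')$. Thus $D\Psi\sqrt{ee'}\le\eta\sqrt{ee'}$ for some $\eta<1$, and $\Psi$ is a contraction in a weighted maximum norm. Its fixed point has all $\chi_\alpha<1$, so it lies strictly below $m\wedge m'$. Smoothness follows from the implicit function theorem.

Finally, $\Psi_\alpha(q)=m_\alpha\wedge m'_\alpha$ requires $s=1$ and $\chi_\alpha(q)=1$. For $q\le m\wedge m'$, the positivity of $B$ then gives $q=m=m'$. ∎

We can now define

$$v_s(m,m')=-\log\det(\mathrm{Id}-C_s)=\sum_{k\ge1}\frac{\operatorname{tr}C_s^k}{k},\qquad\Gamma_s(m,m')=\operatorname{diag}(q_s-mm').\tag{6}$$

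Both vanish at $s=0$. Moreover $v_1>0$, since $C_1$ has positive entries.

### 2.3 Distribution of the Local Fields

We need a uniform version of the Edgeworth expansion [8, Ch. XVI] that allows for absent synapses.

**Lemma 2.** *Fix $\varepsilon>0$, and let $S$ be a sum of $n\in[\varepsilon N,N]$ independent weights of the same law. Let $k_3$ be their skewness, $\tau^2=\operatorname{Var}S$, and*

$$\psi(x)=\frac{\phi(t)}{\tau}\Big[1+\frac{k_3}{6\sqrt n}(t^3-3t)\Big],\qquad t=\frac{x-\mathbb ES}{\tau}.$$

*The law of $S$ consists of an atom of mass at most $e^{-cN}$ and a density that is uniformly within $C/N$ of $\psi$. Its total variation distance from $\psi(x)dx$ is at most $CN^{-4/5}$.*

*Proof.* The characteristic function of $\sqrt NS$ is $(1-P+P\hat w)^n$, where $P$ is the connection probability and $\hat w$ is the characteristic function of $\sqrt NW_{ij}$. By (A3), $\int|\hat w|^2\le C$. Also $|\hat w(t)|\le1-c(\delta)$ for $|t|\ge\delta$, because a tight family of bounded densities cannot concentrate near a lattice of bounded spacing.

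Remove from the binomial expansion the terms of degree $0$ and $1$ in $\hat w$. They give the atom and an exponentially small density. For $|t|\ge\delta$ the remainder is at most $n^2|\hat w|^2(1-Pc(\delta))^{n-2}$, whose integral is exponentially small.

For $|t|\le\delta$, with $\delta$ small, we use Taylor's formula with four moments. In the standardized frequency $u$, the characteristic function differs from $e^{-u^2/2}(1+k_3(iu)^3/(6\sqrt n))$ by at most $Cn^{-1}(u^4+u^6)e^{-u^2/4}$. Fourier inversion proves the uniform bound.

For the total variation, integrate that bound over $|x|\le N^{1/5}$ and use $\mathbb ES^4\le C$ outside. ∎

For a state with profile $m$, let $p_\alpha(m,I)=\mathbb P(h_i+I_\alpha\ge0)$, $i\in\alpha$. We define the *residual*

$$y_\alpha(m,I)=\sqrt{N_\alpha}\,\big(p_\alpha(m,I)-m_\alpha\big).\tag{7}$$

The field $h_i$ is a sum of $d$ independent variables covered by Lemma 2. On compact subsets of $\mathcal Q\times\mathbb R^d$ we thus have $p=f_I(m)+N^{-1/2}g_N(m,I)+O(N^{-4/5})$, with $g_N$ bounded and equicontinuous. Consequently, as $m\to m^*\in\mathcal Q$ and $I\to\Theta(m^*)$,

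$$y_\alpha=\sqrt{\kappa_\alpha}\,\rho_\alpha(m^*)\Big[(1+o(1))\sqrt N\,(I-\Theta(m))_\alpha-\delta_{N,\alpha}\Big]+o(1).\tag{8}$$

Here $\delta_{N,\alpha}=-g_{N,\alpha}(m^*,\Theta(m^*))/\rho_\alpha(m^*)$ is a bounded deterministic shift. It vanishes if the weights have zero skewness.

**Lemma 3.** *Let $D\subset\Omega$ be compact and $R\geq0$. There is a compact set $K\subset\mathcal Q$ such that the following holds with high probability, simultaneously for all $I\in D$. Every state $\nu\ne0$ with $\Lambda\le I+R/N$ and $\Xi>I-R/N$ has its profile $m$ in $K$, and $|\Theta(m)-I|\le N^{-1/2}\log N$.*

*Proof.* Choose $\delta>0$ with $|\max_\alpha I_\alpha|\ge2\delta$ on $D$. Consider first a state with $k$ active neurons, $1\le k\le\varepsilon N$. Then $\mathbb Eh_i^4\le C(k/N)^2$.

If $\max_\alpha I_\alpha<0$, all its active neurons must have $|h_i|\ge\delta$. If $I_\alpha\geq2\delta$, the same must hold for its first $k$ silent neurons in population $\alpha$. The rows of $J$ are independent, so the probability that such a state exists is at most

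$$(d+1)\sum_{1\le k\le\varepsilon N}(eN/k)^k\,(Ck^2/N^2)^k .$$

This tends to zero if $\varepsilon$ is small.

For the other states, round $I$ to the grid $N^{-1}\mathbb Z^d$ and replace $R$ by $R+1$. By Lemma 2, the firing probabilities at $I\pm(R+1)/N$ differ by $O(1/N)$. By the Berry–Esseen theorem, they are $f_I(m)+O(N^{-1/2})$. The Chernoff bound for binomial laws then shows that the expected number of such states with profile $m$ is at most $C\exp(-cN|m-f_I(m)|^2)$.

A union bound over the polynomially many pairs $(m,I)$ gives $|m-f_I(m)|\le N^{-1/2}(\log N)^{2/3}$ with high probability. The vector $f_I(m)$ stays in a compact subset of $\mathcal Q$, and hence so does $m$. It follows that $|\Theta(m)-I|\le C|m-f_I(m)|$. ∎

### 2.4 Joint Occurrence of Several Stationary States

We represent a rescaled box by the point $N(\Lambda-I,\Xi-I)$ of the space $E=[-\infty,\infty)^d\times(-\infty,\infty]^d$. Let $\mathcal U$ be the ring generated by the orthants $O(u,w)=\{(x,x'):x\le u,\ x'>w\}$, $u,w\in\mathbb R^d$.

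For $U\in\mathcal U$, let $X(m,I,U)$ be the number of states with profile $m$ whose point lies in $U$. The choice $U=O(0,0)$ counts stationary states. With $r_\alpha=\kappa_\alpha\rho_\alpha(m)$, define

$$\mu_m(dx,dx')=\prod_\alpha r_\alpha^2\,e^{r_\alpha(x_\alpha-x'_\alpha)}dx_\alpha dx'_\alpha,\qquad\text{so that}\qquad\mu_m(O(u,w))=e^{\sum_\alpha r_\alpha(u_\alpha-w_\alpha)}.\tag{9}$$

We shall use finitely many *coupled networks*. Cut every population into consecutive groups, at the same finitely many fractions, rounded down. For each group fix an equivalence relation on the networks. Equivalent networks have identical rows in that group, and all other rows are independent. The *share* of two networks is the limiting fraction of rows that they have in common. It equals $1$ for a network and itself, and we require it to be less than $1$ otherwise.

**Proposition 4.** *For $r=1,\dots,n$, fix $m^r\in\mathcal Q$, $U^r\in\mathcal U$ and a network $\omega^r$, with repetitions allowed. Let $s_{rr'}$ be the shares. Let $m_N^r\to m^r$ be lattice profiles, and let $I_N^r$ be stimuli whose residuals $y^r=y(m_N^r,I_N^r)$ satisfy $|y^r|\le\log^2N$.*

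*Let $\mathcal E$ be the expected number of tuples $(\nu^r)$ such that $\nu^r$ is counted by $X(m_N^r,I_N^r,U^r)$ in $\omega^r$, and states in the same network are distinct. Then*

$$\Pi^{n/2}\mathcal E=\varphi_\Sigma(y^1,\dots,y^n)\prod_r\mu_{m^r}(U^r)\prod_{r<r'}e^{v_{s_{rr'}}(m^r,m^{r'})}+o(1),\tag{10}$$

*where $\Sigma$ has blocks $\Sigma_{rr}=\operatorname{diag}(m^r(1-m^r))$ and $\Sigma_{rr'}=\Gamma_{s_{rr'}}(m^r,m^{r'})$. For large $N$ we also have*

$$\Pi^{n/2}\mathcal E\le Ce^{-c\sum_r|y^r|^2},\tag{11}$$

*with constants that do not depend on the choice of the sequences.*

*Proof.* By inclusion–exclusion we may take $U^r=O(u^r,w^r)$. The bound on the residuals implies $I_N^r\to\Theta(m^r)$.

*Step 1: a multinomial formula.* A *cell* $\gamma$ is one group of one population, and $N_\gamma$ is its size. The *type* of neuron $i$ is $x=(\nu_i^r)_r\in\{0,1\}^n$. Let $\pi=(\pi_\gamma(x))$ be the array of type frequencies in the cells.

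Write $h^r$ for the field $h_i(\nu^r)$ in $\omega^r$. The law of $(h^r)_r$ depends only on $\pi$ and on the cell $\gamma\subset\alpha$ of $i$. Let $\tilde F_\gamma(x)$ be the probability that, for all $r$,

$$h^r+I^r_{N,\alpha}+u^r_\alpha/N\ge0\ \text{ if }x_r=1,\qquad h^r+I^r_{N,\alpha}+w^r_\alpha/N<0\ \text{ if }x_r=0 .$$

Put $t_\gamma=\sum_x\tilde F_\gamma(x)$ and $F_N(\pi)=(\tilde F_\gamma/t_\gamma)_\gamma$. Independence of the rows gives

$$\mathcal E=\sum_\pi\Big(\prod_\gamma t_\gamma^{N_\gamma}\Big)\,\mathbb P(\hat\pi=\pi).\tag{12}$$

Here $\hat\pi$ is the frequency array of independent types drawn from $F_N(\pi)$. The sum runs over the polynomially many arrays that have the prescribed profiles and respect distinctness.

By Lemma 2, setting $u^r=w^r=0$ changes $\tilde F_\gamma$ by $O(1/N)$. In particular $t_\gamma=1+O(1/N)$, and the product in Eq. (12) is bounded.

*Step 2: the limiting map.* Let $q^{rr'}_\beta$ be the frequency of $x_r=x_{r'}=1$ in population $\beta$. By the central limit theorem, $F_N(\pi_N)\to F(\pi)$ whenever $\pi_N\to\pi$. The component $F(\pi)_\gamma$ is the law of $(\mathbf 1\{g^r\le z_\alpha(m^r)\})_r$, where the $g^r$ are jointly Gaussian and standard. Their correlations are $\chi_\alpha(q^{rr'})$ if the two networks share the cell, and $0$ otherwise.

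Thus $F$ is continuous, it preserves the profiles $m^r$, and it depends only on the overlaps. It transforms each overlap $q^{rr'}$ by the map (4), with $s=s_{rr'}$.

By Lemma 1, iterating $F$ from the product law produces a fixed point $\pi^*$ with overlaps $q_{s_{rr'}}(m^r,m^{r'})$. At any other fixed point, two states in the same network have zero limiting Hamming distance.

All entries of $\pi^*$ are positive. To see this, note that the correlations at $\pi^*$ lie in $[0,1)$. Written in terms of a standard Gaussian vector, the indicators therefore jump across distinct hyperplanes, so they are linearly independent. Their Gram matrices $(q_\beta^{rr'})_{r,r'}$ are then positive definite. So is the covariance of $(g^r)$ in each cell, and every type has positive probability.

*Step 3: negligible arrays.* Suppose that $\nu^r,\nu^{r'}$ belong to the same network and have Hamming distance $\Delta$, with $1\le\Delta\le\varepsilon N$. For small $\varepsilon$ this forces $m^r=m^{r'}$. Write

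$$h^r+I^r_{N,\alpha}=h^0+Y,\qquad h^{r'}+I^{r'}_{N,\alpha}=h^0+Y',$$

where $h^0$ is $I^r_{N,\alpha}$ plus the input from the neurons active in both states. It is independent of $(Y,Y')$, and by Lemma 2 its density is at least $c$ on $[-1,1]$.

The difference $Y-Y'$ has variance at least $c\Delta/N$, and $\mathbb E(Y-Y')^4\le C(\mathbb E(Y-Y')^2)^2$. By the Paley–Zygmund inequality, $|Y-Y'|\ge c\sqrt{\Delta/N}$ with probability at least $c$. The event $\max(|Y|,|Y'|)>1$ has probability at most $C\varepsilon+o(1)$.

Hence, for small $\varepsilon$, a type drawn from $F_N(\pi)$ has $x_r\neq x_{r'}$ with probability at least $c\sqrt{\Delta/N}$, where $c$ does not depend on $\varepsilon$. The expected number of such types is at least $c\sqrt{\Delta N}\ge2\Delta$. The Chernoff bound gives $\mathbb P(\hat\pi=\pi)\le e^{-c\sqrt N}$.

Fix a small neighborhood of $\pi^*$. All remaining arrays outside it satisfy $|\pi-F_N(\pi)|\ge c$, by Step 2 and compactness. Their probabilities are at most $e^{-cN}$. Up to an error $e^{-c\sqrt N}$, we may therefore restrict Eq. (12) to that neighborhood. There, distinctness is automatic.

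*Step 4: the Gaussian sum.* Near $\pi^*$, each type occurs at least $cN$ times in each population. The inputs from these classes of neurons are independent sums covered by Lemma 2.

We have $t_\gamma=\mathbb E\prod_r(1+\eta_r)$, where $\eta_r$ is the signed indicator that $h^r$ lies between its two thresholds. The density of $h^r$ there tends to $\rho_\alpha(m^r)$, so

$$N\,\mathbb E\eta_r\to(u_\alpha^r-w_\alpha^r)\rho_\alpha(m^r).$$

Also $\mathbb E|\eta_r\eta_{r'}|=O(N^{-2})$, by conditioning on all inputs except those from neurons active only in $\nu^r$ or only in $\nu^{r'}$. Thus the product in Eq. (12) tends to $\prod_r\mu_{m^r}(U^r)$.

Use as coordinates the counts of the nonzero types in each cell. In the first cell of population $\alpha$, replace the count of the type active only in $\nu^r$ by the total number $k_\alpha^r$ of neurons of $\alpha$ active in $\nu^r$. This change of coordinates is unimodular. Call the new coordinates $(\mathbf k,\mathbf l)$. Then $\mathbf k$ is fixed and we sum over $\mathbf l$.

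Under $F_N(\pi)$, the mean of $k_\alpha^r$ exceeds its prescribed value by $\sqrt{N_\alpha}\,y_\alpha^r+O(1)$. Replacing each input sum by its Edgeworth density shows that the mean of $\mathbf l/N$ is

$$H_N(\mathbf l/N)+O(N^{-4/5}).$$

Here $H_N\to H$ in $C^1$, and $H$ is the map $F$ in these coordinates. The convergence holds because the Edgeworth densities, and their derivatives in $n/N$, converge in $L^1$ to their Gaussian counterparts.

Since $F$ factors through the overlaps, the identity $\det(\mathrm{Id}-MM')=\det(\mathrm{Id}-M'M)$ gives, at $\pi^*$,

$$\det(\mathrm{Id}-DH)=\prod_{r<r'}\det\big(\mathrm{Id}-C_{s_{rr'}}(m^r,m^{r'})\big)>0 .$$

On a small enough neighborhood, $l\mapsto l-H_N(l)$ therefore has a unique zero $l_N$, which converges to the point representing $\pi^*$. Moreover $|l-H_N(l)|\ge c|l-l_N|$.

Let $L$ be the total number of coordinates. Stirling's formula and Pinsker's inequality give

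$$\mathbb P(\hat\pi=\pi)\le CN^{-L/2}\exp\Big(-c\sum_r|y^r|^2-cN|\mathbf l/N-l_N|^2\Big).$$

Summing over $\mathbf l$ proves Eq. (11).

For bounded residuals, the multinomial local limit theorem and dominated convergence turn the sum into a Gaussian integral. A linear change of variable produces the factor $\det(\mathrm{Id}-DH)^{-1}$, times the marginal Gaussian density of the $\mathbf k$ coordinates. After scaling by $\sqrt{N_\alpha}$, their covariance is $\Sigma$. This proves Eq. (10) for bounded residuals, and Eq. (11) covers the unbounded ones. ∎

### 2.5 Quenched Fluctuations

A *probe at* $m\in\mathcal Q$ is a sequence of finite sums

$$Z_N=\sum_jc_{N,j}\,X(m_{N,j},I_{N,j},U)$$

with deterministic coefficients $c_{N,j}\ge0$ and three properties:

- $\max_j|m_{N,j}-m|\to0$;
- the residuals $y_{N,j}$ satisfy $|y_{N,j}|\le\log^2N$;
- the measures $\varrho_N=\Pi^{-1/2}\sum_jc_{N,j}\delta_{y_{N,j}}$ satisfy $\varrho_N(|y|\le R)\le Ce^{CR}$ and converge vaguely to a measure $\varrho$.

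We call $\varrho$ the *residual measure*. Unless stated otherwise, $U=O(0,0)$.

For probes evaluated in coupled networks, let $\odot$ denote the product from which tuples with a repeated state in the same network are omitted. Proposition 4 and dominated convergence give

$$\mathbb E\big[Z_N^1\odot\cdots\odot Z_N^n\big]\to\prod_r\mu_{m^r}(U^r)\prod_{r<r'}e^{v_{s_{rr'}}(m^r,m^{r'})}\int\varphi_\Sigma\,d\varrho^1\cdots d\varrho^n.\tag{13}$$

Let $\mathcal F_s$ be generated by the first $\lfloor sN_\alpha\rfloor$ rows of each population. A product of conditional expectations is the conditional expectation of a product over networks whose unrevealed rows are resampled independently. Hence Eq. (13) also computes the mean of such products, including nested ones.

For $\theta\in\mathbb R^d$, an *exponential probe* with label $c=(m,\theta)$ is a probe at $m$ with

$$\varrho(dy)=\exp\Big(\theta\cdot y-\tfrac12\sum_\alpha\theta_\alpha^2m_\alpha(1-m_\alpha)\Big)dy .$$

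Such probes exist. Fix lattice profiles tending to $m$, and choose stimuli whose residuals approximate a fine grid in $\{|y|\le\log N\}$. This is possible because $p_\alpha$ increases from $0$ to $1$ in $I_\alpha$, with at most an exponentially small jump.

Write $M_N^c(s)=\mathbb E[Z_N\mid\mathcal F_s]$ for an exponential probe with label $c$, and put

$$w_s(c,c')=v_s(m,m')+\theta\cdot\Gamma_s(m,m')\theta' .$$

**Proposition 5.** *For each $s\in[0,1]$, the kernel $w_s$ is positive semidefinite. For dyadic $s<1$ and finitely many labels, $(M_N^c(s))_c$ converges in law to $(e^{G_s^c-w_s(c,c)/2})_c$, where $G_s$ is centered Gaussian with covariance $w_s$.*

*Proof.* Eq. (13) and a Gaussian integral give, for times $s_j<1$,

$$\mathbb E\prod_jM_N^{c_j}(s_j)\to\exp\sum_{j<j'}w_{s_j\wedge s_{j'}}(c_j,c_{j'}).\tag{14}$$

All moments are therefore bounded. Along a subsequence, the values at all dyadic times converge jointly in law, and with their moments, to a martingale $(M^c(s))$ with $M^c(0)=1$.

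Fix $s<t<1$ and labels $c,c'$, and abbreviate $w_s=w_s(c,c')$. Put

$$Y=\mathbb E[M_N^c(t)M_N^{c'}(t)\mid\mathcal F_s],\qquad Y'=M_N^c(s)M_N^{c'}(s),\qquad x=w_s(c,c)+2w_s+w_s(c',c').$$

Applying Eq. (13) to four coupled networks gives

$$\mathbb EY^2\to e^{2w_t+x},\qquad\mathbb EYY'\to e^{w_t+w_s+x},\qquad\mathbb EY'^2\to e^{2w_s+x}.$$

Hence $Y-e^{w_t-w_s}Y'\to0$ in $L^2$. By uniform integrability, $M^c(s)M^{c'}(s)e^{-w_s}$ is a martingale in the natural filtration of the limit.

With $\delta=w_t(c,c)-w_s(c,c)$, Eq. (14) also gives

$$\mathbb E\big(M^c(t)-M^c(s)\big)^4=e^{6w_s(c,c)}\big(e^{6\delta}-4e^{3\delta}+6e^{\delta}-3\big)\le C(t-s)^2 .$$

The inequality holds because $w_s$ is smooth in $s$. By Kolmogorov's criterion, the limit extends to a continuous process on $[0,1]$, and both martingale properties persist. Therefore

$$d\langle M^c,M^{c'}\rangle_s=M^c(s)M^{c'}(s)\,dw_s(c,c').$$

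Until some coordinate reaches zero, the local martingales $G^c=\int dM^c/M^c$ have the deterministic brackets $w_s(c,c')$, and $M^c=\exp(G^c-w_s(c,c)/2)$. A continuous local martingale with bounded bracket has a finite limit, so zero is never reached.

A continuous local martingale that starts at zero and has deterministic bracket is Gaussian, with the bracket as covariance [9, Ch. IV–V]. This identifies every subsequential limit. ∎

In particular $v_1$ is a continuous covariance kernel on $\mathcal Q$. Let $G$ be a measurable centered Gaussian field with this covariance, and define

$$\mathcal W(m)=\exp\big(G(m)-\tfrac12v_1(m,m)\big).\tag{15}$$

The law of this field depends only on the matrix $B$.

**Proposition 6.** *Let $X_N$ be the number of stationary states at $I_N$ with profiles in a deterministic set $K_N$. Suppose that $a_N\to\infty$ and that $X_N/a_N$ is a probe at $m$ with residual measure $\varrho$. Then*

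$$\frac{X_N}{a_N}\Rightarrow\mathcal W(m)\int\varphi_{\operatorname{diag}(m-q_1)}(y-\zeta)\,\varrho(dy).\tag{16}$$

*Here $q_1=q_1(m,m)$, and $\zeta$ is centered Gaussian with covariance $\Gamma_1(m,m)$, independent of $\mathcal W(m)$. The convergence holds jointly for finitely many such probes at $m$, with the same $\mathcal W(m)$ and $\zeta$.*

*Proof.* Define $L_s(\varrho)$ as the right side of Eq. (16), with $v_1,q_1,\Gamma_1$ replaced by $v_s,q_s,\Gamma_s$. Call its two random ingredients $\mathcal W_s$ and $\zeta_s$. Fix a dyadic $s<1$.

For an exponential probe, $L_s(\varrho)=\mathcal W_s\,e^{\theta\cdot\zeta_s-\theta\cdot\Gamma_s\theta/2}$. Proposition 5 thus says that $\mathbb E[Z_N\mid\mathcal F_s]\Rightarrow L_s(\varrho)$, jointly for exponential probes at $m$. For any two probes at $m$, Eq. (13) gives

$$\mathbb E\big[\mathbb E[Z_N\mid\mathcal F_s]\,\mathbb E[Z'_N\mid\mathcal F_s]\big]\to\mathbb E\big[L_s(\varrho)L_s(\varrho')\big].$$

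Exponential functions span a dense subspace of $L^2$ of a Gaussian measure. So any $L_s(\varrho)$ can be approximated in $L^2$ by a finite linear combination of exponential ones. By the last display, the same combination approximates $\mathbb E[Z_N\mid\mathcal F_s]$ with the same limiting error. Hence $\mathbb E[Z_N\mid\mathcal F_s]\Rightarrow L_s(\varrho)$, jointly for arbitrary probes at $m$.

For $Z_N=X_N/a_N$ we have $Z_N^2=Z_N\odot Z_N+Z_N/a_N$. It follows that

$$\mathbb E\big(Z_N-\mathbb E[Z_N\mid\mathcal F_s]\big)^2\to\mathbb EL_1(\varrho)^2-\mathbb EL_s(\varrho)^2 .$$

As $s\to1$, the right side vanishes and $L_s\Rightarrow L_1$, by the continuity in Lemma 1. ∎

## 3 Results

### 3.1 The Diagram near a Regular Stimulus

The magnified diagram near $I$ is the point process on $E$

$$\mathcal N_N^I=\sum_{\nu\ne0}\delta_{N(\Lambda(\nu)-I,\ \Xi(\nu)-I)} .$$

Its points with $x<x'$ are the nonempty boxes. At a noncritical point of $\Theta$, let

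$$\lambda(m)=\Big(|\det D\Theta(m)|\prod_\alpha\rho_\alpha(m)\Big)^{-1}.$$

**Theorem 1.** *Assume (A1)–(A3). For any finite set of distinct regular stimuli, the processes $\mathcal N_N^I$ converge jointly in law, for the vague topology. Given $\mathcal W$, their limits are independent Poisson processes with intensities*

$$\sum_{m\in\Theta^{-1}(I)}\lambda(m)\,\mathcal W(m)\,\mu_m .$$

*In particular, jointly at these stimuli,*

$$\mathcal M_N(I)\Rightarrow\mathcal M(I)=\mathbf 1\{\max_\alpha I_\alpha<0\}+\operatorname{Poisson}\Big(\sum_{m\in\Theta^{-1}(I)}\lambda(m)\mathcal W(m)\Big).\tag{17}$$

By Eq. (9), the nonempty boxes associated with $m$ have a homogeneous Poisson process of lower corners, given $\mathcal W$. Their side lengths are independent and exponential, with rates $\kappa_\alpha\rho_\alpha(m)$.

*Proof.* Let $U\in\mathcal U$. By Lemma 3, with high probability $\mathcal N_N^I(U)$ splits into one count for each $m\in\Theta^{-1}(I)$. That count runs over the lattice profiles $m'$ near $m$ with $|\Theta(m')-I|\le N^{-1/2}\log N$. By Eq. (8) and a Riemann sum, it is a probe at $m$ with residual measure $\lambda(m)\,dy$.

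Take finitely many such counts $X_j$, at points $m^j$, with sets $U_j$ that are disjoint whenever the points coincide. Put $\ell_j=\lambda(m^j)\mu_{m^j}(U_j)$. Let $M_N^j(s)$ be the martingale of an exponential probe with label $(m^j,0)$.

For indices $j_1,\dots,j_k$, set $V_s=\sum_{a<b}v_s(m^{j_a},m^{j_b})$. Expanding the square and applying Eq. (13) to its three terms, as in Proposition 5, gives

$$\mathbb E[X_{j_1}\odot\cdots\odot X_{j_k}\mid\mathcal F_s]-e^{V_1-V_s}\prod_a\ell_{j_a}M_N^{j_a}(s)\to0\quad\text{in }L^2.$$

Fix $t_j\in[0,1]$ and give the mark $t_j$ to each state counted by $X_j$. Let $e_k$ be the elementary symmetric polynomials of all these marks, and let $\Upsilon=\sum_jt_j\ell_jM_N^j(s)$. Since $V_s\to V_1$,

$$\lim_{s\to1}\limsup_{N\to\infty}\big\|\mathbb E[e_k\mid\mathcal F_s]-\Upsilon^k/k!\big\|_2=0 .$$

The Bonferroni inequalities give

$$\Big|\prod_j(1-t_j)^{X_j}-\sum_{k<K}(-1)^ke_k\Big|\le e_K .$$

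The same bound holds for $e^{-\Upsilon}$, with $\Upsilon^k/k!$ in place of $e_k$. Consequently

$$\Big|\mathbb E\Big[\prod_j(1-t_j)^{X_j}\,\Big|\,\mathcal F_s\Big]-e^{-\Upsilon}\Big|\le\min\big(1,\,2\Upsilon^K/K!\big)+\mathrm{err},$$

where the error vanishes in $L^2$ as $N\to\infty$ and then $s\to1$. The mean of $\Upsilon$ is bounded, so the mean of the minimum tends to zero as $K\to\infty$, uniformly in $N$ and $s$. Proposition 5 now yields

$$\mathbb E\prod_j(1-t_j)^{X_j}\to\mathbb E\exp\Big(-\sum_jt_j\ell_j\mathcal W(m^j)\Big).$$

This is the generating function of the stated limit. Joint convergence of the counts on a dissecting ring of continuity sets, such as $\mathcal U$, implies convergence of the point processes [10, Thm. 4.11]. ∎

### 3.2 The Whole Diagram

Let $\mathcal T_N$ be the number of states that are stationary for at least one stimulus in $\mathbb R^d$. We write $\operatorname{Leb}$ for Lebesgue measure.

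**Theorem 2.** *Assume (A1)–(A3).*

*(i) A state with $k_\alpha$ active neurons in population $\alpha$ is stationary for some stimulus with probability at most $\prod_\alpha\binom{N_\alpha}{k_\alpha}^{-1}$. Equality holds if all $P_{\alpha\beta}=1$.*

*(ii) We have*

$$\frac{\mathcal T_N}{N_1\cdots N_d}\Rightarrow\int_{\mathcal Q}\mathcal W(m)\,dm .$$

*The limit has mean one and is not constant.*

*(iii) For every bounded Borel set $D\subset\mathbb R^d$ and every integer $k\ge0$,*

$$\operatorname{Leb}\{I\in D:\mathcal M_N(I)=k\}\Rightarrow\int_D\mathbb P(\mathcal M(I)=k\mid\mathcal W)\,dI .$$

*Proof.* (i) The box is nonempty exactly when, in each population, the active neurons have strictly larger fields than the silent ones. For fixed $\nu$ the fields are independent, and identically distributed within each population. All subsets of size $k_\alpha$ are thus equally likely to lie strictly on top, and these events are disjoint. Ties have probability zero if all $P_{\alpha\beta}=1$ and $\nu\ne0$. The case $\nu=0$ is immediate.

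(iii) The random volumes are bounded, so it suffices to prove convergence of their moments. The moment of order $n$ is

$$\int_{D^n}\mathbb P\big(\mathcal M_N(I^1)=\dots=\mathcal M_N(I^n)=k\big)\,dI^1\cdots dI^n .$$

Almost every tuple consists of distinct regular stimuli. Theorem 1, conditional independence and dominated convergence give the moment of the stated limit.

(ii) Let $Y_N(I)$ count the nonempty boxes whose lower corner lies in $I+(0,1/N]^d$. Then $\int Y_N(I)\,dI\le\mathcal T_N/N^d$. Put $\bar\kappa=\prod_\alpha\kappa_\alpha$. By Theorem 1, at regular stimuli $Y_N(I)$ converges jointly to conditionally independent Poisson variables $Y(I)$, with

$$\mathbb E[Y(I)\mid\mathcal W]=\bar\kappa\sum_{m\in\Theta^{-1}(I)}\frac{\mathcal W(m)}{|\det D\Theta(m)|}.$$

The function $\det D\Theta$ is real analytic. It is not identically zero, because the diagonal of $D\Theta$ dominates when all $m_\alpha$ are equal and close to $1$. The critical set of $\Theta$ is therefore null, and the change of variables $I=\Theta(m)$ gives

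$$\int\mathbb E[Y(I)\mid\mathcal W]\,dI=\bar\kappa\int_{\mathcal Q}\mathcal W(m)\,dm .$$

For bounded $D$ and finite $K$, the argument of (iii) shows that $\int_D(Y_N\wedge K)\,dI$ converges, in law and with its mean, to $\int_D\mathbb E[Y\wedge K\mid\mathcal W]\,dI$. As $D$ and $K$ increase, this limit tends in $L^1$ to $\bar\kappa\int\mathcal W$, whose mean is $\bar\kappa$.

By (i), $\mathbb E\mathcal T_N\le\prod_\alpha(N_\alpha+1)=(\bar\kappa+o(1))N^d$. The nonnegative difference $\mathcal T_N/N^d-\int_D(Y_N\wedge K)\,dI$ thus has arbitrarily small limiting mean. This proves the convergence.

Finally, the second moment of $\int\mathcal W$ is $\iint e^{v_1(m,m')}dm\,dm'>1$, so the limit is not constant. ∎

### 3.3 Caustics and the Maximal Degree of Multistability

Theorem 2(i) says that each lattice profile contributes at most one box on average. By Lemma 3, that box lies close to $\Theta(m)$. Boxes should therefore accumulate where $\Theta$ is singular, as light rays do on a caustic.

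A point $m$ is a *fold* if $L=D\Theta(m)$ has rank $d-1$ and

$$c_*=\ell\cdot D^2\Theta(m)(e,e)\neq0,$$

where $e$ and $\ell$ are unit vectors in the kernels of $L$ and of its transpose. Let $\det'L$ be the product of the nonzero singular values of $L$, equal to $1$ if $d=1$. With $q=q_1(m,m)$, define

$$\varsigma_0^2=\sum_\alpha\frac{\ell_\alpha^2\,(q_\alpha-m_\alpha^2)}{\kappa_\alpha\rho_\alpha(m)^2},\qquad\varsigma_1^2=\sum_\alpha\frac{\ell_\alpha^2\,(m_\alpha-q_\alpha)}{\kappa_\alpha\rho_\alpha(m)^2}.$$

**Theorem 3.** *Assume (A1)–(A3). Let $I^*\in\Omega$, and suppose that $\Theta^{-1}(I^*)$ contains exactly one critical point $m$, which is a fold. Let $\delta_N$ be the shift of Eq. (8) at $m$. Then, jointly for finitely many $\tau\in\mathbb R^d$,*

$$N^{-1/4}\,\mathcal M_N\Big(I^*+\frac{\delta_N+\tau}{\sqrt N}\Big)\Rightarrow\frac{\mathcal W(m)}{\det'L\;\prod_\alpha\rho_\alpha(m)}\int_{\mathbb R}\varphi_{\varsigma_1^2}\Big(\ell\cdot\tau-\varsigma_0\xi-\frac{c_*t^2}{2}\Big)dt,\tag{18}$$

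*where $\xi$ is standard normal and independent of $\mathcal W(m)$.*

Thus the disorder affects a caustic in two independent ways. It multiplies its height by a log-normal factor, and it displaces it by a Gaussian amount of order $N^{-1/2}$.

*Proof.* For $w\perp e$, Taylor's formula gives

$$\Theta(m+te+w)-I^*=Lw+\tfrac12t^2D^2\Theta(m)(e,e)+o(t^2+|w|).$$

Since $c_*\ne0$, the norm of this vector is at least $c(t^2+|w|)$ near $m$. In particular $m$ is isolated in $\Theta^{-1}(I^*)$, which is therefore finite.

We apply Lemma 3. The other preimages are noncritical, so their counts have bounded means, by Eq. (13). They are negligible on the scale $N^{1/4}$, and so is the silent state.

Write the profiles near $m$ as $m+N^{-1/4}te+N^{-1/2}w$, and put $\mathsf H=\operatorname{diag}(\sqrt{\kappa_\alpha}\rho_\alpha(m))$. By Eq. (8), their residuals converge, locally uniformly in $(t,w)$, to

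$$\mathsf H\big(\tau-Lw-\tfrac12t^2D^2\Theta(m)(e,e)\big).$$

Hence the count near $m$, divided by $N^{1/4}$, is a probe. Its residual measure is the image of $\prod_\alpha\sqrt{\kappa_\alpha}\;dt\,dw$ under this map. The required growth bound follows from the lower bound $c(t^2+|w|)$.

Now apply Proposition 6. As $w$ varies, $Lw$ covers the hyperplane $\ell^\perp$ with Jacobian $\det'L$. Integration over $w$ therefore leaves the Gaussian marginal in the direction $\ell$. This is Eq. (18), with $\varsigma_0\xi=\ell\cdot\mathsf H^{-1}\zeta$. ∎

The next result needs no assumption on the singularities. For a set $D$ of stimuli, define

$$V_N(D)=1+N^{d/2}\sup_{I\in D}\operatorname{Leb}\{m\in\mathcal Q:|\Theta(m)-I|\le N^{-1/2}\}.$$

As usual, a *cusp* is a point at which $\Theta$ takes the form $(t,w)\mapsto(t^3+w_1t,w)$ in suitable smooth local coordinates.

**Theorem 4.** *Assume (A1)–(A3). Let $D\subset\Omega$ be compact and nonempty, and let $D'\subset\Omega$ be a compact neighborhood of $D$. For every $\varepsilon>0$, with high probability,*

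$$N^{-\varepsilon}V_N(D)\le1+\max_{I\in D}\mathcal M_N(I)\le N^{\varepsilon}V_N(D').\tag{19}$$

*In particular, $\log(1+\max_D\mathcal M_N)/\log N$ converges in probability to*

- *$0$, if $\Theta^{-1}(D)$ contains no critical point;*
- *$1/4$, if it contains critical points and all of them are folds;*
- *$1/3$, if it contains a cusp and all its critical points are folds or cusps.*

*Proof.* For the upper bound, approximate $D$ by $O(N^d)$ points $I'$ of the grid $N^{-1}\mathbb Z^d$. A state that is stationary at $I\in D$ has its rescaled box in $O(\mathbf 1,-\mathbf 1)$ at the nearest grid point. By Lemma 3 we need only count those whose profiles lie in $K$ and satisfy $|\Theta(m)-I'|\le2N^{-1/2}\log N$. Call this count $X(I')$.

Covering a ball by smaller balls shows that there are at most $C\,\Pi^{1/2}(\log N)^dV_N(D')$ such lattice profiles. For each $n$, Eq. (11) gives $\mathcal E\le C_n\Pi^{-n/2}$ uniformly over the tuples of these profiles. Otherwise we could extract, by compactness of $K$, a convergent sequence that violates it.

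The factorial moment of order $n$ of $X(I')$ is therefore at most $C_n\big((\log N)^dV_N(D')\big)^n$. Markov's inequality with $n>2d/\varepsilon$, and a union bound over $I'$, prove the upper bound.

For the lower bound we may work along a subsequence on which $V_N(D)\ge N^\varepsilon$, since otherwise the claim is trivial. Choose $I_N\in D$ that attains at least half of the supremum in $V_N(D)$. The set $\{m:|\Theta(m)-I_N|\le N^{-1/2}\}$ lies in the compact set $\Theta^{-1}(D')$. Some cube of side $1/\log N$ contains a fraction $c/(\log N)^d$ of its volume.

Round the points of that part to lattice profiles. We obtain a set $K_N$, of vanishing diameter and with bounded residuals at $I_N$, such that

$$a_N=\Pi^{-1/2}|K_N|\ge c\,V_N(D)/(\log N)^d\to\infty .$$

Let $X_N$ count the stationary states at $I_N$ with profiles in $K_N$. Along a further subsequence, $X_N/a_N$ is a probe whose residual measure is a probability measure. By Proposition 6 it converges to an almost surely positive variable. Every subsequence has such a further subsequence, so the lower bound follows.

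For the exponents, recall that a fold has the normal form $(t,w)\mapsto(t^2,w)$, by the Morse lemma with parameters. Choose $D'$ so small that finitely many charts of the allowed normal forms cover $\Theta^{-1}(D')$.

A monic polynomial of degree $j$ is bounded by $\delta$ in absolute value on a set of length at most $2j\delta^{1/j}$. In a chart of degree $j\in\{1,2,3\}$, the preimage of a ball of radius $\delta$ thus has volume $O(\delta^{d-1+1/j})$. This order is attained by the ball centered at the image of the origin of the chart. Hence $V_N(D)$ and $V_N(D')$ are both of order $N^{1/2-1/(2j)}$, where $j$ is the largest degree present. ∎

### 3.4 Networks Composed of One Population

For $d=1$ we have $\Theta(m)=\sqrt{bm}\,z-am$, with $z=\Phi^{-1}(m)$. Writing $R=\Phi(z)/\phi(z)$, we find

$$\Theta''(m)=\sqrt b\,m^{-3/2}\big(R+R^2z-z/4\big)>0 .$$

The inequality holds because $R|z|<1$ for $z\le0$, and $R>1/2$ for $z\ge0$. Moreover $\Theta\to0$ from below as $m\to0$, and $\Theta\to\infty$ as $m\to1$. So, for all $a\in\mathbb R$ and $b>0$, the map $\Theta$ has exactly one critical point. It is a fold, with value $I_c=\min\Theta<0$. The diagram has four regimes.

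| Stimulus | Degree of multistability as $N\to\infty$ |
|---|---|
| fixed $I<I_c$ | one, given by the silent state |
| $I=I_c+O(N^{-1/2})$ | of order $N^{1/4}$, as in Eq. (18) |
| fixed $I\in(I_c,0)$ | one plus a Poisson variable, whose mean is a sum of two correlated log-normal terms |
| fixed $I>0$ | a Poisson variable with log-normal mean |

On every compact set of nonzero stimuli that contains $I_c$, the maximal degree is $N^{1/4+o(1)}$. This holds even when the weights have zero mean, so that the network has no net excitation.

For $d=1$ the parameter $b$ cancels from Eq. (4). The limit law of $\mathcal T_N/N$ is therefore the same for all single-population networks that satisfy (A1)–(A3).

As a numerical illustration, at $m=1/2$ the correlation solves $\chi=\frac12+\frac1\pi\arcsin\chi$. This gives $\chi\approx0.790$ and $C_1=1/(\pi\sqrt{1-\chi^2})\approx0.519$, so $\log\mathcal W(1/2)$ has variance about $0.732$.

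## 4 Discussion

Under (A1)–(A3), the diagram of a large network is organized on three scales. Individual states occupy boxes of side $1/N$. Caustics at folds have width $N^{-1/2}$. On the macroscopic scale, the density of boxes is modulated by a field that remains random in the limit.

### 4.1 Progress with Respect to Previous Work

The model and the description of its diagram by boxes are taken from [1, 2]. The Gumbel laws of [1] concern a prescribed state, whereas Theorems 1–4 concern the states that actually occur. Each inhomogeneous state is indeed unlikely, but together they number on the order of $N^d$. For fully connected networks, Theorem 2(i) also gives a closed form for the occurrence probability regardless of the stimuli, which [1] leaves to numerical evaluation.

Mean numbers of fixed points and cycles in asymmetric spin networks were studied in [3–5]. The closest work on moments is that of Marcus, Turner, Bunin and Derrida [6], on sparse Boolean networks. They express moments through the derivatives of the mean-field and overlap maps, and find that moments can diverge at transitions. They obtain the full distribution in the frozen phase. The determinants in Proposition 4 have the same origin as theirs. To our knowledge, neither the joint law across stimuli nor the quenched behavior at caustics has been obtained before.

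For the symmetric perceptron, Abbe, Li and Sly [11] proved a log-normal law for the number of solutions. Sah and Sawhney [12] combined it with a Poisson approximation at the satisfiability threshold. Both use a dense form of small subgraph conditioning, and our Poisson step is close in spirit to [12]. The isolation estimate in Step 3 of Proposition 4 parallels the freezing of perceptron solutions [11, 13].

Revealing the constraints sequentially is an idea used in [13, 14]. Stochastic calculus was applied to log-normal fluctuations in spin glasses by Comets and Neveu [15]. Here the martingale is identified from the moments of partly coupled networks alone, so no cycle statistics have to be constructed.

### 4.2 Limitations of Our Approach

We count stationary states, as in [1], and prove nothing about their basins of attraction. The weights must be independent, and every pair of populations must have positive variance. The autapses must be distributed like the other synapses of their population. As in the large-size limit of [1], the scaling (A2)–(A3) forces weights of both signs.

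Theorems 1, 3 and 4 exclude stimuli with $\max_\alpha I_\alpha=0$, near which states of vanishing activity appear. Theorem 4 leaves a factor $N^{o(1)}$ undetermined, and we give no rates of convergence.

### 4.3 Future Directions

In regions that contain only regular stimuli, Theorem 1 suggests a maximal degree of order $\log N/\log\log N$. A proof would need control of a growing number of states. It would also be of interest to express $\mathcal W$ as an explicit function of the connectivity matrix, and to find the corresponding caustics in the oscillation diagram of [2].

## References

[1] D. Fasoli and S. Panzeri. Stationary-state statistics of a binary neural network model with quenched disorder. arXiv:1811.12153, 2018.

[2] D. Fasoli and S. Panzeri. Mathematical studies of the dynamics of finite-size binary neural networks: A review of recent progress. arXiv:1904.12798, 2019.

[3] H. Gutfreund, J. D. Reger and A. P. Young. The nature of attractors in an asymmetric spin glass with deterministic dynamics. *J. Phys. A*, 21:2775, 1988.

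[4] U. Bastolla and G. Parisi. Attractors in fully asymmetric neural networks. arXiv:cond-mat/9708215, 1997.

[5] S. Hwang, V. Folli, E. Lanza, G. Parisi, G. Ruocco and F. Zamponi. On the number of limit cycles in asymmetric neural networks. arXiv:1810.09325, 2018.

[6] S. Marcus, A. M. Turner, G. Bunin and B. Derrida. Fixed points of Boolean networks with sparse connections. arXiv:2603.01008, 2026.

[7] S. Amari. A method of statistical neurodynamics. *Kybernetik*, 14:201–215, 1974.

[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 2nd edition, 1971.

[9] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

[10] O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

[11] E. Abbe, S. Li and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. arXiv:2102.13069, 2021.

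[12] A. Sah and M. Sawhney. Distribution of the threshold for the symmetric perceptron. arXiv:2301.10701, 2023.

[13] W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. arXiv:2102.05163, 2021.

[14] A. Chatterjee, A. Coja-Oghlan, N. Müller, C. Riddlesden, M. Rolvien, P. Zakharov and H. Zhu. The number of random 2-SAT solutions is asymptotically log-normal. arXiv:2405.03302, 2024.

[15] F. Comets and J. Neveu. The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. *Commun. Math. Phys.*, 166:549–564, 1995.
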